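\documentclass[11pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{The limits of locality-based coded computation\\ for analytic function classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replication computes a function at $k$ inputs despite $s$ stragglers by using $k(s+1)$ workers. The locality-based model of Rudow, Rashmi, and Guruswami lets the workers evaluate the function at points that depend arbitrarily on the inputs, and it allows any decoder. This freedom defeats the earlier lower bound for polynomials, and it raised the hope of efficient coded computation for general nonlinear functions.

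We prove a converse in this model, for exact recovery on worst-case inputs, that covers every real-analytic family of scalar functions of $m$ variables. If a family with $P$ independent parameters has a scheme with at most $(1-\eps)k(s+1)$ workers, then $P\le ck$, where $c$ is a large constant depending only on $m$, $s$, and $\eps$. In particular, a class containing such families with unbounded $P$ cannot save a single worker. For $m=1$, every scheme uses at least $\min\{k(s+1),P/(2s+1)\}$ workers. It follows that replication is exactly optimal for fully connected $\tanh$ networks until $k$ is, for fixed $s$, a constant fraction of the number of weights beyond the first layer. Finally, for linear spaces of analytic functions and fixed $s$, we determine the batch size at which any given overhead factor strictly between $1$ and $3/2$ becomes possible, up to constants independent of the space and of $m$. It is the number of points at which values and gradients determine the function.
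\end{abstract}

\section{Introduction}

A master that needs the values of a function at $k$ inputs, and may lose any $s$ of its workers, can send each input to $s+1$ workers. Coded computation \cite{lee} seeks the same protection at a lower cost. For linear functions, $k+s$ workers suffice. For polynomials of degree $d$, Lagrange coded computing uses $(k-1)d+s+1$ workers, and the better of this scheme and replication is optimal among schemes with fixed linear encoders \cite{lcc}.

Rudow, Rashmi, and Guruswami \cite{rrg} removed the restrictions on the encoder and the decoder. In their model the master inspects the inputs, chooses any evaluation points it likes, and decodes in any way it can. They showed that this beats the lower bound of \cite{lcc}, and they identified general functions as the eventual goal of the subject. Their work leaves a basic question open: \emph{which function classes can do better than replication, and how many inputs does it take?}

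We study this question for all real-analytic families of scalar functions on a domain in $\R^m$. These include spaces of polynomials, kernel models with analytic features, and neural networks with analytic activations. Recovery must be exact for all inputs and all members of the family. We assume nothing about the encoder or the decoder, not even continuity. Let $P$ be the number of independent parameters of the family. We make three contributions.

First, \emph{saving a fraction $\eps$ of the workers used by replication requires $k\ge P/c(m,s,\eps)$} (Theorem~\ref{thm:main}). On the other hand, a family described by $p$ real parameters can always be handled with $2p+1+s$ workers, by learning the entire function \cite{sontag}. So for fixed $m$ and $s$, and for every family with $p=O(P)$, coding starts to save a constant fraction at $k=\Theta(P)$. Up to a constant factor, this is the batch size at which learning the function does so. A class on a fixed domain that contains analytic families with unbounded $P$ needs exactly $k(s+1)$ workers for all $k$ and $s$.

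Second, for functions of one variable we obtain a small constant and no loss of $\eps$: \emph{at least $\min\{k(s+1),P/(2s+1)\}$ workers are necessary} (Theorem~\ref{thm:uni}). This applies to fully connected $\tanh$ networks of any input dimension. For such a network with $6\cdot10^6$ weights beyond its first layer, tolerating one straggler takes exactly $2k$ workers for every $k\le10^6$.

Third, we treat schemes with low overhead, with constants that do not depend on $m$ (Theorem~\ref{thm:low}). Using at most $(2-\eps)k$ workers forces $P=O_\eps(mk)$. That is, \emph{the function can have only about as many parameters as the batch has coordinates}, and this is tight for fixed $s$. Let $R$ be the number of points at which values and gradients determine the function. For every linear class and fixed $s$, a given overhead factor strictly between $1$ and $3/2$ becomes possible at $k=\Theta(R)$.

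The main difficulty is that the evaluation points need not be in any kind of general position. One worker may hold a copy of one coordinate of one input together with a dense mixture of everything else. We deal with this by running the scheme on its own evaluation points until most inputs can be recovered without such partial copies. We then remove all of the workers by differentiation, in a number of rounds that does not depend on $k$.

\section{Background and Related Works}

We use the model of \cite{rrg}, with a real domain in place of a finite one. Section~\ref{sec:finite} returns to finite fields.

\textbf{Setting:} A class $\Fc$ of functions $V\to\R$ is fixed. The master receives $k$ inputs in $V$ and chooses points $y_1,\ldots,y_w\in V$, with repetition allowed. The choice may depend on the inputs and on $\Fc$, but not on the function $f\in\Fc$. Worker $l$ returns $f(y_l)$ unless it straggles. Throughout, $k,s\ge1$ and $[n]=\{1,\ldots,n\}$.

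\begin{definition}[Computational locality \cite{rrg}]
The \textbf{computational locality}, or worker threshold, $L_{k,s}(\Fc)$ is the least $w$ for which every $k$ inputs have an \textbf{encoding} $y_1,\ldots,y_w$ with the following property: two members of $\Fc$ that agree at all but at most $s$ of the $w$ positions also agree at the inputs.
\end{definition}

\begin{definition}[Analytic class]
An \textbf{analytic class} is a set $\Fc=\{F(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subseteq\R^p$ and $V\subseteq\R^m$ are nonempty connected open sets and $F:\Theta\times V\to\R$ is real-analytic. It is \textbf{linear} if $\Theta=\R^p$ and $F$ is linear in $\theta$. Put $\varphi_\theta(x)=\nabla_\theta F(\theta,x)$. The number of \textbf{independent parameters} is
\[
P=\max_{\theta\in\Theta}\ \dim\spn\varphi_\theta(V).
\]
\end{definition}

\subsection{Related Works}

The converse in \cite{lcc} concerns polynomials and encoders that are linear and fixed in advance. The results of \cite{rrg} on the worker threshold are upper bounds. We know of no published converse for general function classes with unrestricted encoders and decoders. Schemes for general functions have mostly accepted approximate recovery \cite{learning,moradi}, and some give the redundant workers a different function to evaluate \cite{parity}. Those schemes lie outside the present model.

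The closest mathematical precedent is web geometry, where Bol and Chern bounded the dimension of the space of solutions of equations $\sum_l g_l(y_l(X))=0$; see \cite{webs}. Their bounds concern scalar maps $y_l$ that define distinct foliations, and Chern's bound assumes general position. We must allow variable coefficients and vector-valued $y_l$ that overlap arbitrarily. Section~\ref{sec:main} builds on Abel's idea of removing unknown functions by differentiation, and Section~\ref{sec:uni} adapts the argument of Bol and Chern. Derivations of the ground field that respect analytic functions come from model theory \cite{wilkie}. Section~\ref{sec:low} uses Terracini's classical method of studying linear combinations of points through their tangent spaces.

\subsection{Two Universal Schemes}

Every analytic class satisfies
\begin{equation}\label{eq:upper}
L_{k,s}(\Fc)\le\min\{k(s+1),\ 2p+1+s\}.
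\end{equation}
The first term is replication. The second follows from a theorem of Sontag \cite[Theorem 2]{sontag}: for almost every choice of $2p+1$ points, two members of $\Fc$ that agree at those points are equal. Among $2p+1+s$ random points, therefore, any $2p+1$ determine $f$.

\section{Linearizing a Coded Computation Scheme}
\label{sec:lin}

In this section, we reduce an arbitrary scheme to linear algebra. We would like to differentiate the evaluation points with respect to the inputs, but the encoder need not be differentiable. We use derivations of the field $\R$ instead.

\subsection{Preliminaries}

A \emph{derivation} is an additive map $\xi:\R\to\R$ with $\xi(ab)=a\,\xi b+b\,\xi a$. It acts on vectors entrywise. It \emph{respects} an analytic function if the chain rule
\[
\xi\big(G(z)\big)=\sum_a(\partial_aG)(z)\,\xi z_a
\]
holds at every point $z$, whenever $G$ is that function or one of its partial derivatives of any order. The derivations respecting a given function form a real vector space that is closed under commutators. For $t\in\R$, we write $dt$ for the linear functional $\xi\mapsto\xi t$.

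We will use the following \emph{vanishing principle}. Let $G$ be analytic on a connected open set and let $G(z)=0$. Suppose that for each $a$ there is a derivation respecting $G$ that sends $z_a$ to $1$ and the other coordinates of $z$ to $0$. Applying these derivations repeatedly shows that all partial derivatives of $G$ vanish at $z$. Hence $G$ is identically zero.

\begin{definition}[Linearization]
A \textbf{$(k,w,s)$-linearization} consists of an analytic map $\varphi:V\to\R^q$, a set $Q\subseteq V$, an infinite sequence of \textbf{inputs} $X_1,X_2,\ldots\in Q$, and a vector space $\g$ of derivations closed under commutators, such that:
\begin{itemize}
\item[(L1)] Every $\xi\in\g$ respects $\varphi$.
\item[(L2)] The functionals $dX_{i,a}$, for $i\ge1$ and $a\in[m]$, are linearly independent on $\g$.
\item[(L3)] Any $k$ points of $Q$ have an encoding $y_1,\ldots,y_w\in Q$ such that the span of the vectors $\varphi(y_l)$, with any $s$ or fewer of them deleted, contains the images under $\varphi$ of the $k$ points.
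\end{itemize}
Its \textbf{dimension} is $D=\dim\spn\varphi(V)$.
\end{definition}

\begin{lemma}\label{lem:lin}
If an analytic class has $L_{k,s}(\Fc)=w$, then there is a $(k,w,s)$-linearization of dimension $P$.
\end{lemma}

\begin{IEEEproof}
Let $\g_0$ be the space of all derivations respecting $F$. We claim that for any countable $A\subset\R$, the set of $t$ with $dt\in\spn\{d\alpha:\alpha\in A\}$ on $\g_0$ has measure zero.

The space $\g_0$ is the dual of the vector space generated by symbols $dt$ subject to the sum, product, and chain rules. So such a dependence follows from finitely many instances of these rules. These involve finitely many distinct reals $z=(z_1,\ldots,z_n)$, with $z_1=t$. Thus there are functions $g_j$ vanishing at $z$, of the forms
\[
Z_c-Z_a-Z_b,\qquad Z_c-Z_aZ_b,\qquad Z_c-G(Z_{a_1},\ldots,Z_{a_{p+m}}),\qquad Z_a-\alpha,
\]
such that $\nabla Z_1\in\spn\{\nabla g_j(z)\}$. Here $G$ is $F$ or a partial derivative of $F$, and $\alpha\in A$. Discard functions until their gradients at $z$ are independent. Then $t$ is a critical value of $Z_1$ on the manifold of regular solutions of the system $g_j=0$. There are countably many such systems, so Sard's theorem proves the claim.

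By the claim, we can choose the coordinates of $X_1,X_2,\ldots\in V$ one at a time so that their differentials are independent. Fix an encoding for every $k$-tuple, and let $Q$ be a countable set that contains the $X_i$ and is closed under encoding. Then choose $\theta\in\Theta$ so that $d\theta_1,\ldots,d\theta_p$ are independent modulo the differentials of all coordinates of points of $Q$. Set $\varphi=\varphi_\theta$ and $\g=\{\xi\in\g_0:\xi\theta=0\}$. Properties (L1) and (L2) follow. The vanishing principle, applied to the minors of $(\varphi_\theta(X_i))_{i\le P}$ as functions of $(\theta,X_1,\ldots,X_P)$, gives $D=P$.

For (L3), let $x$ be one of the $k$ points and let $T$ be the set of surviving evaluation points. By the vanishing principle, the Jacobian of $\theta'\mapsto(F(\theta',y))_{y\in T}$ has its maximum rank at $\theta$. Near $\theta$, the fiber of this map is therefore a manifold with tangent space $\varphi(T)^\perp$ at $\theta$. Correctness of the scheme makes $F(\cdot,x)$ constant on the fiber. Hence $\varphi(x)\in\spn\varphi(T)$.
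\end{IEEEproof}

\subsection{Derivatives of the Worker Outputs}

Fix a linearization. For a subspace $\h\subseteq\g$ and $u\in\R^q$, let $\h^nu$ be the span of the vectors $\xi_1\cdots\xi_ju$ with $0\le j\le n$ and $\xi_1,\ldots,\xi_j\in\h$. For a finite set $S\subseteq V$, define
\[
O^n(S)=\sum_{y\in S}\g^n\varphi(y),\qquad
\g_S=\{\xi\in\g:\ \xi\varphi(y)\in\R\varphi(y)\text{ for all }y\in S\}.
\]
The space $\g_S$ has finite codimension and is closed under commutators. Let $E(S)\subseteq\g^*$ be its annihilator, so that $E(S)=\sum_{y\in S}E(y)$. Informally, $\g_S$ consists of the perturbations that leave the workers in $S$ unchanged, and $E(S)$ is what those workers know to first order. A vector is \emph{constant} if every $\xi\in\g$ sends it to zero.

\begin{lemma}\label{lem:symbol}
Let $\h\subseteq\g$ be a subspace closed under commutators.
\begin{itemize}
\item[(a)] Each $\xi\in\h$ maps $\h^nu$ into $\h^{n+1}u$. The rule $\xi_1\cdots\xi_n\mapsto\xi_1\cdots\xi_nu$ defines a linear surjection $\Sym^n\h\to\h^nu/\h^{n-1}u$.
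\item[(b)] Each $\xi\in\g_S$ maps $O^n(S)$ into itself. If $\dim E(y)\le\mu$, then $\dim O^n(y)\le\binom{\mu+n}{n}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The first statement is the product rule. Moving a scalar to the front of a word, or exchanging two adjacent letters, changes the result only by shorter words. This proves (a). For $u=\varphi(y)$, the map in (a) vanishes on any monomial with a letter in $\g_y$, since that letter may be applied first. Both parts of (b) follow.
\end{IEEEproof}

Put $h_n(j)=\dim O^n(\{X_1,\ldots,X_j\})$. The \emph{width} of the linearization is $\max\{h_1(1)-1,0\}$. It counts the variables on which $\varphi$ depends, up to scaling.

\begin{lemma}\label{lem:generic}
Every linearization has the following properties.
\begin{itemize}
\item[(a)] $\dim O^n(S)\le h_n(|S|)$, with equality if $S$ consists of inputs. Each $\dim E(y)$ is at most the width, which is at most $m$. A constant vector in one $O^n(X_i)$ lies in every $O^n(X_i)$.
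\item[(b)] For given $n$ and $j$, there is a $(k,w,s)$-linearization of dimension $D-h_n(j)$, with no larger width, for which $h'_n(t)=h_n(j+t)-h_n(j)$. We call it the \textbf{quotient} by $O^n(\{X_1,\ldots,X_j\})$.
\item[(c)] The increments $h_n(j+1)-h_n(j)$ are nonincreasing in $j$. They are positive as long as $h_n(j)<D$.
\item[(d)] A subspace of $\g^*$ of dimension $r$ has nonzero intersection with at most $r$ of the spaces $E(X_i)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
By (L1), $O^n(y)$ lies in the span of the partial derivatives of $\varphi$ at $y$ of order at most $n$. By (L2), equality holds when $y$ is an input. Consider a matrix formed from these derivatives at several points, possibly with a constant vector appended. By the vanishing principle, it has its maximum rank when the points are distinct inputs. Also, $\dim E(y)=\dim O^1(y)-1$ unless $\varphi(y)=0$, in which case $E(y)=0$. This gives (a).

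For (b), let $\g'$ consist of the members of $\g$ that send $X_1,\ldots,X_j$ to zero. The reals annihilated by $\g'$ form a field, which contains the entries of all partial derivatives of $\varphi$ at these points. Choose a matrix $\pi$ over that field with kernel $O^n(\{X_1,\ldots,X_j\})$. Then $\pi\varphi$, $Q$, the sequence $X_{j+1},X_{j+2},\ldots$, and $\g'$ form the required linearization.

The increments are nonincreasing by (a) and the submodularity of dimension. If $h_n(j+1)=h_n(j)$, then $\pi\varphi(X_{j+1})=0$. The vanishing principle gives $\pi\varphi=0$, so $h_n(j)=D$. This proves (c). Finally, $E(X_i)\subseteq\spn\{dX_{i,a}:a\in[m]\}$, so the spaces $E(X_i)$ are independent. This proves (d).
\end{IEEEproof}

\section{Computational Locality of General Analytic Classes}
\label{sec:main}

In this section, we prove the general converse. Fix $0<\eps<1$, an integer $\mu\ge1$, and a $(k,w,s)$-linearization of width at most $\mu$ with
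\[
w\le(1-\eps)k(s+1).
\]
We say that a point or a set $S$ \emph{exposes} input $i$ if $E(S)\cap E(X_i)\ne0$. This is our notion of holding a partial copy of $X_i$. By Lemma~\ref{lem:generic}, $S$ exposes at most $\mu|S|$ inputs. If $S$ does not expose $i$, then $\g_S+\g_{X_i}=\g$.

Let $H(n)=\binom{\mu+n}{n}$, and let $\ell$ be the least integer with $\mu(1-\eps/2)^\ell\le1/4$. Define
\[
\Delta=4\ell\mu(s+1)^\ell,\qquad \lambda=\lceil2\mu\Delta/\eps\rceil,\qquad b=(\ell+1)(s+1)^\ell,\qquad J=4\mu^2b+1 .
\]
None of these numbers depends on $k$. We work with the first $K=\lambda k$ inputs.

\subsection{Removing Partial Copies by Repeated Encoding}

Each round of encoding multiplies the protection by $s+1$ and the number of points by less than $s+1$. After enough rounds there are too few partial copies to matter.

\begin{lemma}\label{lem:amplify}
There is a set $Y\subseteq Q$ with $|Y|\le bK$ such that at least $K/2$ indices $i\in[K]$ satisfy
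\begin{equation}\label{eq:hidden}
\varphi(X_i)\in U_i:=\spn\{\varphi(y):y\in Y,\ y\text{ does not expose }i\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\beta=(1-\eps/2)(s+1)\ge1$. We construct lists $Y_0,\ldots,Y_\ell$ with $|Y_t|\le\beta^tK$, starting from $Y_0=(X_1,\ldots,X_K)$.

Call $i\in[K]$ \emph{crowded} at level $t$ if more than $\Delta$ entries of $Y_t$ expose it. At most $\mu|Y_t|/\Delta\le K/(4\ell)$ indices are crowded at that level. Join two entries of $Y_t$ if both expose some $i\in[K]$ that is not crowded. Every degree in this graph is less than $\mu\Delta$, so it has a proper coloring with $\mu\Delta$ colors. Split the color classes into at most $|Y_t|/k+\mu\Delta$ batches of size at most $k$. Pad short batches by repetition, and let $Y_{t+1}$ be the concatenation of the encodings of all batches. Then
\[
|Y_{t+1}|\le(1-\eps)(s+1)\big(|Y_t|+\mu\Delta k\big)\le(1-\eps)(s+1)(1+\eps/2)\beta^tK\le\beta^{t+1}K .
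\]
Let $Y$ be the set of all points in these lists.

Suppose that $i$ is not crowded at any level $t<\ell$ and that $\varphi(X_i)\notin U_i$. Call an entry $y$ \emph{missing} if $\varphi(y)\notin U_i$. Missing entries expose $i$, so the missing entries of $Y_t$ lie in distinct batches. By (L3), the encoding of a batch with a missing entry has at least $s+1$ missing entries. Therefore at least $(s+1)^\ell$ entries of $Y_\ell$ expose $i$. This can happen for at most $\mu\beta^\ell K/(s+1)^\ell\le K/4$ indices. At most $K/4$ further indices are crowded at some level $t<\ell$.
\end{IEEEproof}

\subsection{Sorting the Workers into Groups}

Points that do not expose an input individually may still expose it jointly. The next lemma gives a bounded number of groups that avoid this, apart from a bounded number of exceptional points per input.

\begin{lemma}\label{lem:groups}
There are a set $I$ of at least $K/(32\mu^2J)$ indices satisfying \eqref{eq:hidden}, a partition $Y=B\cup S_1\cup\cdots\cup S_J$ into possibly empty parts, and sets $B_i\subseteq B$ with $|B_i|\le\mu J$, such that for each $i\in I$ none of the sets $B\setminus B_i,S_1,\ldots,S_J$ exposes $i$.
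\end{lemma}

\begin{IEEEproof}
We form groups greedily while maintaining a subspace $\Lambda\subseteq\g^*$, initially zero. Among the points not yet in a group, take a maximal set $S$ for which the images of the spaces $E(y)$ in $\g^*/\Lambda$ form a direct sum. If $|S|\ge K/(4\mu^2)$, make $S$ a group. Otherwise, replace $\Lambda$ by $\Lambda+E(S)$. By maximality, this lowers the dimension of the image of $E(y)$ for every ungrouped $y$ whose image was nonzero. After $\mu$ replacements all these images are zero, and we make the ungrouped points a final group. There are at most $J$ groups, and in the end $\dim\Lambda\le K/4$.

By Lemmas~\ref{lem:generic}(d) and~\ref{lem:amplify}, the set $I'$ of indices satisfying both \eqref{eq:hidden} and $E(X_i)\cap\Lambda=0$ has size at least $K/4$. Fix $i\in I'$ and a group $S$, and work modulo the subspace $\Lambda'\subseteq\Lambda$ that was current when $S$ was formed. The image of $E(X_i)$ meets the direct sum of the images of the $E(y)$, $y\in S$, in dimension at most $\mu$. If this intersection has a nonzero vector, delete from $S$ a point at which the vector has a nonzero component. The dimension of the intersection drops. Since $E(X_i)\cap\Lambda'=0$, after at most $\mu$ deletions the group does not expose $i$. Let $B_i$ be the set of points deleted for $i$ over all groups.

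Choose a uniformly random $I''\subseteq I'$ of size $t=\lceil K/(16\mu^2J)\rceil$. Any $t-1$ of the sets $B_j$ together expose at most $(t-1)\mu^2J\le K/16$ inputs. Given the other $t-1$ members of $I''$, a member $i$ is uniform among at least $K/8$ indices. So with probability at least $1/2$, it is not exposed by $\bigcup_{j\in I''\setminus\{i\}}B_j$. Fix $I''$ for which the set $I$ of such members has size at least $t/2$. Put $B=\bigcup_{i\in I}B_i$, and let $S_1,\ldots,S_J$ be the original groups with $B$ removed.
\end{IEEEproof}

\subsection{Eliminating a Group of Workers}

Write $X_{>i}=\{X_{i+1},\ldots,X_K\}$. We say that $i\in[K]$ is \emph{$n$-tied} to a set $T$ if
\[
O^n(X_i)\cap O^n(T\cup X_{>i})\ne0 .
\]
This property persists when $n$ or $T$ grows. Differentiating while a group of workers is held fixed produces many new vectors at an input and none at the group. The group can then be cancelled, at the price of losing a few inputs.

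\begin{lemma}\label{lem:eliminate}
Suppose that the spaces $O^{n+N}(X_i)$, $i\in[K]$, are independent. Let $S$ and $T$ be finite sets. Consider the indices $i$ that are $n$-tied to $T\cup S^{(i)}$ for some $S^{(i)}\subseteq S$ that does not expose $i$. All but at most $|S|H(n)/(N+1)$ of them are $(n+N)$-tied to $T$.
\end{lemma}

\begin{IEEEproof}
Put $A=O^n(S)$ and $W_i=O^{n+N}(T\cup X_{>i})$ for $0\le i\le K$. For an index $i$ as in the statement, take a nonzero $z\in O^n(X_i)\cap O^n(T\cup S^{(i)}\cup X_{>i})$. Let $\h=\g_{S^{(i)}}$ and $Z_i=\h^Nz$. By Lemma~\ref{lem:symbol},
\begin{equation}\label{eq:Z}
Z_i\subseteq O^{n+N}(X_i)\cap(W_i+A).
\end{equation}

We claim that $\dim Z_i\ge N+1$. Otherwise $\h^tz=\h^{t+1}z$ for some $t<N$, and $Z_i$ is invariant under $\h$. Recall that $\g=\g_{X_i}+\h$. By Lemma~\ref{lem:symbol}(a), $\g^jz$ is spanned modulo $\g^{j-1}z$ by words in which letters of $\h$ act first and letters of $\g_{X_i}$ act last. The former keep $z$ in $Z_i$, and the latter preserve $O^{n+N}(X_i)$. By induction on $j$, the nonzero $\g$-invariant space $\bigcup_j\g^jz$ lies in $O^{n+N}(X_i)$.

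The reduced echelon basis of a $\g$-invariant space consists of constant vectors. Indeed, a derivative of a basis vector lies in the space and vanishes in every pivot position. So $O^{n+N}(X_i)$ contains a nonzero constant vector. By Lemma~\ref{lem:generic}(a), so does $O^{n+N}(X_{i'})$ for every $i'$, with the same vector. Since $K\ge2$, this contradicts independence and proves the claim.

Now suppose that $i$ is not $(n+N)$-tied to $T$. Then $Z_i$ embeds in $W_{i-1}/W_i$. By \eqref{eq:Z}, its image lies in the image of $A\cap W_{i-1}$. Hence
\[
\dim(A\cap W_{i-1})-\dim(A\cap W_i)\ge N+1 .
\]
Over all $i\in[K]$, these differences are nonnegative and sum to at most $\dim A\le|S|H(n)$.
\end{IEEEproof}

\subsection{The Lower Bound}

We now eliminate every worker. What remains is a dependence among the inputs, and this bounds the dimension.

\begin{lemma}\label{lem:core}
There is a constant $c(\mu,s,\eps)$ such that every $(k,w,s)$-linearization of width at most $\mu$ with $w\le(1-\eps)k(s+1)$ has dimension $D\le c(\mu,s,\eps)\,k$.
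\end{lemma}

\begin{IEEEproof}
Define
\[
\kappa=32\mu^2J(J+1)b,\qquad n_0=0,\qquad n_{j+1}=n_j+\kappa H(n_j),\qquad n_*=n_{(\mu+1)J+1}.
\]
Let $H_*=H(n_*)$ and $c(\mu,s,\eps)=\lambda H_*^2$, and suppose that $D>H_*^2K$. By Lemmas~\ref{lem:symbol}(b) and~\ref{lem:generic}(c), the first $H_*K$ increments of $h_{n_*}$ form a nonincreasing sequence in $[H_*]$. Some $K$ consecutive increments are therefore equal. After passing to a quotient, we may assume that the spaces $O^{n_*}(X_i)$, $i\in[K]$, are nonzero and independent. Apply Lemmas~\ref{lem:amplify} and~\ref{lem:groups} to this quotient.

We use Lemma~\ref{lem:eliminate} to pass from $n_j$ to $n_{j+1}$. An application with a nonempty set $S$ loses fewer than $|S|/\kappa$ indices. In particular, it loses none if $S$ is a single point.

By \eqref{eq:hidden}, each $i\in I$ is $0$-tied to the set of points of $Y$ that do not expose it. For each $i$ separately, eliminate one at a time those points of this set that lie in $B_i$. This shows that every $i\in I$ is $n_{\mu J}$-tied to $Y\setminus B_i$.

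Next, treat all $i\in I$ together. Apply the lemma with $S=B$, $S^{(i)}=B\setminus B_i$, and $T=Y\setminus B$. Then eliminate $S_1,\ldots,S_J$ in turn. These $J+1$ applications lose fewer than
\[
(J+1)bK/\kappa=K/(32\mu^2J)\le|I|
\]
indices. Some index is therefore $n_*$-tied to the empty set, which contradicts independence.
\end{IEEEproof}

Lemmas~\ref{lem:lin} and~\ref{lem:core}, with $\mu=m$, give our main result.

\begin{theorem}[Converse for all analytic classes]\label{thm:main}
Let $m,s\ge1$ and $0<\eps<1$. For every analytic class $\Fc$ in $m$ variables and every $k$,
\[
L_{k,s}(\Fc)\le(1-\eps)k(s+1)\quad\Longrightarrow\quad P\le c(m,s,\eps)\,k .
\]
\end{theorem}

Thus, for fixed $m$ and $s$, we have $L_{k,s}(\Fc)=(1-o(1))k(s+1)$ whenever $k=o(P)$. By \eqref{eq:upper}, we have $L_{k,s}(\Fc)=o(k)$ whenever $p=o(k)$.

\begin{corollary}[Classes of unbounded dimension]\label{cor:infinite}
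Let $\Fc$ be any class of functions on a connected open set $V\subseteq\R^m$ that contains analytic classes with arbitrarily large $P$. Then $L_{k,s}(\Fc)=k(s+1)$ for all $k$ and $s$. In particular, this holds for every infinite-dimensional vector space of analytic functions on $V$.
\end{corollary}

\begin{IEEEproof}
A scheme for $\Fc$ is a scheme for each subclass. Apply Theorem~\ref{thm:main} with $\eps=1/(k(s+1))$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:main} also covers a growing number of stragglers. If $L_{k,s}(\Fc)\le Ck$ for a positive integer $C\le(s+1)/2$, then $L_{k,2C-1}(\Fc)\le Ck$. Hence $P\le c(m,2C-1,1/2)\,k$, however large $s$ is.
\end{remark}

\begin{remark}\label{rem:constant}
For fixed $s$ and $\eps$, our constant is doubly exponential in a polynomial in $m$. Some dependence on $m$ is necessary. Polynomials of degree at most $s$ have $L_{2,s}\le2s+1$ \cite{lcc}, so any valid constant for $\eps=1/(2s+2)$ is at least $\frac12\binom{m+s}{s}$.
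\end{remark}

\section{Exact Optimality of Replication}
\label{sec:uni}

In this section, we give a sharper bound for functions of one variable and apply it to neural networks with any number of inputs.

\subsection{Univariate Classes}

We use the following theorem of Nagel and Trok \cite{nt}, which holds over any field. Let $\eta_c$ be finitely many distinct points of a projective space, with homogeneous ideals $\mathcal I_c$ and multiplicities $r_c\ge1$. Suppose that each linear subspace of dimension $j\ge1$ contains points of total multiplicity at most $nj+1$. Then these points with their multiplicities impose independent conditions in degree $n$. That is, given forms $g_c$ of degree $n$, there is one form of degree $n$ congruent to $g_c$ modulo $\mathcal I_c^{r_c}$ for every $c$.

\begin{theorem}[Converse for univariate classes]\label{thm:uni}
Every analytic class in one variable satisfies
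\[
L_{k,s}(\Fc)\ge\min\Big\{k(s+1),\ \frac{P}{2s+1}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
Suppose that $w=L_{k,s}(\Fc)<k(s+1)$. Take the linearization of Lemma~\ref{lem:lin}, and let $y_1,\ldots,y_w$ encode $X_1,\ldots,X_k$. For $S\subseteq[w]$, let $\rk S$ be the dimension of the span of the $dy_l$, $l\in S$, in $\g^*$. Choose $S$ maximal under inclusion among the sets that maximize $|S|-(s+1)\rk S$. The maximum is nonnegative, so $\rk S<k$. Let
\[
\h=\{\xi\in\g:\xi y_l=0\text{ for all }l\in S\}.
\]
By (L2), some $X\in\{X_1,\ldots,X_k\}$ has $dX\ne0$ on $\h$. By the choice of $S$, every nonempty $T\subseteq[w]\setminus S$ satisfies
\begin{equation}\label{eq:sparse}
|T|<(s+1)\dim\spn\{dy_l|_\h:l\in T\}.
\end{equation}
So each $l\notin S$ defines a point $[dy_l|_\h]$ of the projective space of $\h^*$, and no point arises more than $s$ times.

Let $\eta_0=[dX|_\h]$ and $r_0=1$, and let the workers at $\eta_0$ straggle. Let $\eta_1,\eta_2,\ldots$ be the other points that arise, and let $r_c$ be the number of workers at $\eta_c$. Let $A_c$ be the span of their vectors $\varphi(y_l)$. Put $A_0=\R\varphi(X)$ and $A=\spn\{\varphi(y_l):l\in S\}$. By (L3), there are $u_c\in A_c$ with $u_0=\varphi(X)$ and $\sum_cu_c\in A$. Define
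\[
M^j=A+\sum_c\h^ju_c,\qquad n=2s+1 .
\]
Lemma~\ref{lem:symbol}(a) gives linear maps $\sigma_c:\Sym^n\h\to M^n/M^{n-1}$ whose images span the target. Since $A$ is invariant under $\h$, we have $\sum_c\sigma_c=0$.

Let $\h_c\subset\h$ be the kernel of $\eta_c$. It generates the ideal $\mathcal I_c$ of $\eta_c$ in $\Sym\h$. It also preserves $A_c$, which has dimension at most $r_c$. Hence $\h_c^{r_c}u_c=\h_c^{r_c-1}u_c$, and so $\sigma_c$ vanishes on the forms of degree $n$ in $\mathcal I_c^{r_c}$.

By \eqref{eq:sparse}, a subspace of projective dimension $j\ge1$ contains points of total multiplicity at most $(s+1)(j+1)\le nj+1$, including $\eta_0$. Fix $c$ and $g\in\Sym^n\h$. We apply the theorem of Nagel and Trok with variables from a finite-dimensional subspace of $\h$. We take this subspace to contain the letters of $g$ and to be large enough that restriction to it is injective on the span of the points. We obtain a form $g'\equiv g$ modulo $\mathcal I_c^{r_c}$ that lies in $\mathcal I_{c'}^{r_{c'}}$ for all $c'\ne c$. Then
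\[
\sigma_c(g)=\sigma_c(g')=-\sum_{c'\ne c}\sigma_{c'}(g')=0 .
\]

Thus $M^{2s+1}=M^{2s}$, and this space is invariant under $\h$. Some $\xi\in\h$ has $\xi X=1$, so $M^{2s}$ contains all derivatives of $\varphi$ at $X$. By analyticity, it contains $\varphi(V)$. On the other hand, $M^{2s}\subseteq\sum_lO^{2s}(y_l)$. Therefore $P\le(2s+1)w$.
\end{IEEEproof}

\begin{remark}
The factor $2s+1$ has the right order. Restrict the bivariate polynomials of degree at most $s$ to the spiral $(t\cos t,t\sin t)$, $t>0$, which meets every line infinitely often. This class has $P=\binom{s+2}{2}$, and interpolation along a line gives $L_{2,s}\le2s+1$.
\end{remark}

\subsection{Deep Networks}

Fix the layer sizes of a fully connected network with $m$ inputs, one output, and a $\tanh$ activation at every non-input node. Let $\mathcal N$ be the class obtained by varying its weights and biases. Let $p_1$ be the number of weights and biases that the network would have with a single input. In particular, $p_1$ exceeds the number of weights beyond the first layer.

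\begin{corollary}[Replication is optimal for $\tanh$ networks]\label{cor:net}
If $k\le p_1/\big((s+1)(2s+1)\big)$, then $L_{k,s}(\mathcal N)=k(s+1)$.
\end{corollary}

\begin{IEEEproof}
The class $\mathcal N$ contains all networks that ignore every input coordinate but the first. Keeping only the first coordinate of each evaluation point therefore gives a scheme for the univariate networks. By Theorem~\ref{thm:uni}, it suffices to show that these have $P=p_1$.

Fefferman \cite{fefferman} proved that, within an explicit dense open set of parameters, the function computed determines the parameters up to permutations and sign changes of the hidden nodes; see also \cite[Section I]{vb}. Choose $\theta$ in this set and $P$ points at which the vectors $\varphi_\theta$ are independent. If $P<p_1$, fixing the values at these points leaves a manifold of positive dimension through $\theta$. Near $\theta$, the gradients at these $P$ points span the gradient at every other point, by the definition of $P$. So the function computed does not change along the manifold, which is a contradiction.
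\end{IEEEproof}

\section{Coded Computation with Low Overhead}
\label{sec:low}

In this section, we consider schemes with fewer than $2k$ workers. Here the right dependence on $m$ can be found, and for linear classes one quantity governs the answer.

\begin{definition}[First-order sample size]
The \textbf{first-order sample size} $R$ of an analytic class is the least number of points at which, for some $\theta$, the map $\varphi_\theta$ and its first partial derivatives span a space of dimension $P$.
\end{definition}

We have $P/(m+1)\le R\le P$. For a linear class, $R$ is the least number of points at which $f$ and $\nabla f$ determine $f\in\Fc$.

\begin{theorem}[Low overhead]\label{thm:low}
For $0<\eps<1/2$ there is a constant $c_\eps$, depending only on $\eps$, such that the following hold for every analytic class in $m$ variables and all $k,s\ge1$.
\begin{itemize}
\item[(a)] If $L_{k,s}(\Fc)\le(2-\eps)k$, then $P\le(8m/\eps+c_\eps)k$ and $R\le c_\eps k\log_2(m+1)$.
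\item[(b)] If $L_{k,s}(\Fc)\le(3/2-\eps)k$, then $R\le c_\eps k$.
\item[(c)] If $\Fc$ is linear, then $L_{k,s}(\Fc)\le k+2sR$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
In (a) and (b) we may take $s=1$. We will pass to a quotient of bounded width and then apply Lemma~\ref{lem:core}.

In any $(k,w,1)$-linearization, let $y_1,\ldots,y_w$ encode $X_1,\ldots,X_k$. If $\varphi(y_l)$ is outside the span of the other workers' vectors, then by (L3) it has coefficient zero in every expression for every $\varphi(X_i)$. Discard all such workers. The remaining vectors have a linear dependence with no zero coefficient. So there are nonzero scalars $\nu_l$ such that the vectors $z_l=\nu_l\varphi(y_l)$ satisfy
\begin{equation}\label{eq:parity}
\sum_lz_l=0,\qquad\varphi(X_i)=\sum_lb_{il}z_l\quad(i\in[k])
\end{equation}
for some scalars $b_{il}$.

\emph{(a)} Let $\mu$ be the width and let $A$ be the span of the $z_l$. The linear maps $\psi_l:\g\to\R^q/A$ given by $\psi_l(\xi)=\xi z_l+A$ have rank at most $\mu$. By \eqref{eq:parity}, the composition
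\[
\g\xrightarrow{\ (\psi_l)_l\ }\bigoplus_l\operatorname{im}\psi_l\xrightarrow{\ \text{sum}\ }\R^q/A
\]
is zero. Hence the ranks of the two arrows add up to at most $w\mu$. Consider also the map
\[
\xi\ \mapsto\ \sum_i\xi\varphi(X_i)+A=\sum_{i,l}b_{il}\psi_l(\xi).
\]
By (L2), its rank is at least $h_1(k)-w$. It factors through the first arrow, and its image lies in the image of the second. Therefore $2(h_1(k)-w)\le w\mu$.

By Lemma~\ref{lem:generic}, the quotient by $O^1(\{X_1,\ldots,X_k\})$ has
\[
h'_1(1)\le h_1(k)/k\le(1-\eps/2)(\mu+2).
\]
If $\mu\ge4/\eps$, its width is at most $(1-\eps/4)\mu$, and the dimension has dropped by $h_1(k)\le2k\mu$. Repeat until the width is below $4/\eps$. This takes $t\le1+(4/\eps)\ln m$ rounds and lowers the dimension by at most $8mk/\eps$ in total. By Lemma~\ref{lem:core}, the remaining dimension $P-h_1(tk)$ is at most $c(\lceil4/\eps\rceil,1,\eps/2)\,k$. This bounds $P$. It also bounds $R$, since Lemma~\ref{lem:generic}(c) gives
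\begin{equation}\label{eq:R}
R\le j+P-h_1(j)\qquad\text{for every }j.
\end{equation}

\emph{(b)} If $\varphi(X_1),\ldots,\varphi(X_k)$ are dependent, then $R\le P<k$ by Lemma~\ref{lem:generic}(c). Assume that they are independent. For $(\gamma_0,\ldots,\gamma_k)\in\R^{k+1}$, put $a_l=\gamma_0+\sum_{i=1}^k\gamma_ib_{il}$. Then
\begin{equation}\label{eq:relation}
\sum_{i=1}^k\gamma_i\varphi(X_i)=\sum_la_lz_l .
\end{equation}
The map $\gamma\mapsto a$ is injective, so some $k+1$ of the $a_l$ can be prescribed freely. In terms of these, $\gamma_1,\ldots,\gamma_k$ are independent linear forms. The coefficients of each form sum to zero, because $\gamma=(1,0,\ldots,0)$ gives $a=(1,\ldots,1)$.

We now use a coloring argument of Lov\'asz \cite{lovasz}. Each $\gamma_i$ is a combination of differences $a_l-a_{l'}$ of variables that occur in it. Expanding $\gamma_1\wedge\cdots\wedge\gamma_k\ne0$ gives one such difference for each $i$, with the $k$ differences independent. They are the edges of a tree on the $k+1$ variables. Color the tree properly with two colors. Set the variables in the larger color class to zero, and choose the others generically. Then $\gamma_i\ne0$ for all $i\in[k]$, and the set $T=\{y_l:a_l\ne0\}$ has size $r\le w-k/2\le(1-\eps)k$.

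Apply to \eqref{eq:relation} a derivation that sends one coordinate of one of $X_1,\ldots,X_k$ to $1$ and all of their other coordinates to $0$. Doing so for each coordinate gives
\[
O^1(\{X_1,\ldots,X_k\})\subseteq O^1(T)+O^0(\{X_1,\ldots,X_k\}).
\]
Hence $h_1(k)\le h_1(r)+k$, and so $h_1(k+1)-h_1(k)\le k/(k-r)\le1/\eps$. The quotient by $O^1(\{X_1,\ldots,X_k\})$ thus has width at most $1/\eps$. Lemma~\ref{lem:core} gives $P-h_1(k)\le c(\lceil1/\eps\rceil,1,1/4)\,k$, and \eqref{eq:R} finishes the proof.

\emph{(c)} Here $f(x)=\langle\theta,\varphi(x)\rangle$ with $\varphi$ independent of $\theta$. We use the argument of Blekherman and Teitler \cite{bt}. By the definition of $R$, the map
\[
(a_j,y_j)_{j\le R}\ \mapsto\ \sum_ja_j\varphi(y_j)\in\spn\varphi(V)
\]
has a surjective differential at some point. Its image is therefore a cone with nonempty interior, and every vector in the span is a difference of two points of this cone. So any given linear combination of the $k$ desired outputs equals a linear combination of $2R$ values of $f$, with points and coefficients independent of $f$.

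Encode the $k$ outputs with a systematic $[k+s,k]$ maximum distance separable code. Use one worker for each systematic symbol and $2R$ workers for each parity symbol. Any $s$ stragglers erase at most $s$ symbols.
\end{IEEEproof}

For example, a linear class has a scheme with at most $5k/4$ workers if $k\ge8sR$, and it has none if $k<R/c_{1/4}$.

\begin{remark}
The bound $P=O(mk)$ in (a) is tight for fixed $s$. For $m\ge2$, take the functions $\sum_{a=2}^mg_a(x_1)x_a$, where the $g_a$ are polynomials of degree less than $e=\lfloor k/(8s)\rfloor$. This class has $P=(m-1)e$ and $R\le e$, so $5k/4$ workers suffice.
\end{remark}

\section{Finite Fields and Byzantine Workers}
\label{sec:finite}

The model in \cite{rrg} is stated over finite fields. Our bounds on $P$ carry over to linear classes in large characteristic. The degree affects only how large the characteristic must be.

\begin{corollary}[Large characteristic]
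Fix $d,m,k,s$. Over every finite field of sufficiently large characteristic, Theorem~\ref{thm:main}, Theorem~\ref{thm:uni} (when $m=1$), and the bound on $P$ in Theorem~\ref{thm:low}(a) hold for every vector space $\Fc$ of $m$-variate polynomials of degree at most $d$, with $P=\dim\Fc$ and the same constants.
\end{corollary}

\begin{IEEEproof}
Otherwise there are counterexamples in arbitrarily large characteristic with the same values of $w=L_{k,s}(\Fc)$ and $P$. Let $\varphi$ list a basis of $\Fc$. Independence of this basis, and property (L3) on the whole domain, are first-order statements about its coefficients. An ultraproduct therefore gives a polynomial map $\varphi$ with the same properties over an uncountable field of characteristic zero.

Let $Q$ be the whole domain, and let $\g$ consist of the derivations of this field that annihilate the coefficients of $\varphi$. Choose inputs whose coordinates are algebraically independent over those coefficients. Then (L1)--(L3) hold. After Lemma~\ref{lem:lin}, the converse proofs use only that the field has characteristic zero and that a function vanishing to infinite order at a point is zero. They therefore apply here and give a contradiction.
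\end{IEEEproof}

A condition on the characteristic is necessary. Over $\mathbb F_{2^n}$, the span of $x,x^2,x^4,\ldots,x^{2^{n-1}}$ has dimension $n$. Its members are additive, so $L_{2,1}\le3$.

\begin{remark}
A scheme that tolerates $s$ stragglers and $t$ Byzantine workers must also tolerate $s+2t$ stragglers. Indeed, the adversary can make two functions indistinguishable if they differ in at most $s+2t$ positions. All of our lower bounds therefore apply with $s+2t$ in place of $s$.
\end{remark}

\section{Conclusion}

We have shown that unrestricted encoding and decoding do not make exact coded computation cheap for general analytic functions. In fixed dimension and for fixed $s$, a constant-factor saving over replication requires a batch size proportional to the number of independent parameters. For univariate classes and fully connected $\tanh$ networks, replication is exactly optimal up to an explicit batch size. For linear classes, low overhead is governed by the first-order sample size.

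Two questions about Theorem~\ref{thm:main} remain open. The first is whether its constant can be made polynomial in $m$, as Theorem~\ref{thm:low} shows for one straggler. The example in Remark~\ref{rem:constant} suggests the order $m^s$. The second is whether, for $m\ge2$, saving even one worker forces $P=O_{m,s}(k)$. Our bounds do not address approximate recovery, encoders that depend on $f$, or workers that evaluate a function other than $f$.

\end{document}
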